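\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}
\title{Detrending Moving Average clusters: \\ a derivation of the tail law and of its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How long can a random walk stay above its own centred moving average? Let $P$ be the probability that it does so for $T$ consecutive windows of length $n$, with $1\ll T\ll n$. We show that $-\log P\sim KT^2$, with $K=8\zeta^{3/2}/\pi$ and $-\zeta$ the first zero of the Airy function, and that the slope of the conditioned path follows the semicircle law. This holds whenever the steps $\xi$ satisfy $\int^\infty dx/(x|\log\PP(|\xi|>x)|)<\infty$. For eventually monotone densities the condition is also necessary, so finiteness of all moments is not enough. For tails of index $\alpha>2$ on both sides, the law holds for $T\ll\log n$ and is replaced by $-\log P\sim6\alpha T^2/\log(T/\log n)$ for $T\gg\log n$.
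\end{abstract}

\maketitle

\section{Introduction}
Moving averages are used to separate trend from fluctuation in finance, physiology and geophysics. The Detrending Moving Average (DMA) method \cite{Alessio} measures the variance of a series about its moving average. For fractional Brownian motion, Arianos and Carbone \cite{AC} showed that this variance behaves as $C_Hn^{2H}$, and computed $C_H$ for every position $\theta$ of the reference point in the window. The sign of the residual has also been studied. The stretches between crossings of a series and its moving average are called clusters, and their lengths follow a power law below the window size \cite{CCS}. Beyond the window size, an exponential cutoff is used for the backward average $\theta=0$ \cite{MPC}. For Brownian motion, exponential decay follows from a theorem of Feldheim, Feldheim and Mukherjee \cite{FFM} for every $\theta\neq1/2$. The centred average $\theta=1/2$ is different. For it, the results of Feldheim, Feldheim and Nitzan \cite{FFN} give a superexponential upper bound, with no matching lower bound.

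In this work, we derive the tail of the cluster length for the centred average of a random walk ($H=1/2$), with the exact constant and without assuming Gaussian steps. The tail is universal over a class of step distributions described by an integral test. Outside that class, long clusters are built more cheaply from a staircase of large jumps. For power-law steps we obtain the resulting law, again with the exact constant.

\section{METHOD}
Let the steps $\xi_i=y(i)-y(i-1)$, $i\in\mathbb Z$, be independent copies of a variable $\xi$ with mean $0$ and variance $1$. For an odd window $n=2m+1$ put
\begin{equation}
\tilde y_n(i)=\frac1n\sum_{k=-m}^{m}y(i+k),\qquad X_i=y(i)-\tilde y_n(i).
\end{equation}
For $N=nT$ with $T$ an integer, we study
\begin{equation}
\mathcal C=\{X_i>0\ \text{for }1\le i\le N\},\qquad P_N=\PP(\mathcal C).
\end{equation}
The event is unchanged if the steps are shifted or rescaled, so their normalization is no restriction. Unless stated otherwise, limits are taken along any sequence with
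\begin{equation}\label{regime}
T\to\infty,\qquad T/n\to0 .
\end{equation}

Two local slopes will be used. The first is the slope $V_i=\tilde y_n(i)-\tilde y_n(i-1)$ of the moving average. The second is
\[
Z_i=\sum_{|k|<m}w_k\,\xi_{i+k},\qquad w_k=\frac1{nc_n}\binom{m+1-|k|}{2},\qquad c_n=\frac{n^2-1}{24}.
\]
The weights sum to one and decrease away from $w_0=3/n$. Comparing coefficients gives
\begin{equation}\label{id}
X_i=c_n(Z_i-Z_{i+1}),\qquad X_i-X_{i-1}=\xi_i-V_i .
\end{equation}
Thus $\mathcal C$ is the event that $Z$ decreases for $N$ steps.

Let $-\zeta=-2.33811\ldots$ be the first zero of the Airy function, and set
\begin{equation}
\lambda=2^{-1/3}\zeta,\qquad \kappa=\frac{2\zeta^3}{27},\qquad K=\frac8\pi\,\zeta^{3/2}=9.104\ldots
\end{equation}
Besides Donsker's theorem, we use three classical facts.

(i) For $\phi>0$, the lowest eigenvalue of $-\frac12\partial_x^2+\phi x$ on $(0,\infty)$, with Dirichlet condition, is $\lambda\phi^{2/3}$.

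(ii) The area $A_{\rm ex}$ of the standard Brownian excursion satisfies $\log\PP(A_{\rm ex}<x)\sim-\kappa/x^2$ as $x\to0$ \cite{Janson}.

(iii) The Fuk--Nagaev inequality \cite{FN}, in maximal form, states that for $x,r>0$
\[
\PP\Big(\max_{0\le k\le b}[y(k)-y(0)]>x\Big)\le b\,\PP(\xi>r)+\Big(\frac{eb}{xr}\Big)^{x/r}.
\]

The tails of the steps will enter through
\[
\Gamma_b^\pm(u)=-\log\PP\Big(\max_{0\le k\le b}\pm[y(k)-y(0)]>e^u\sqrt b\Big).
\]
Kolmogorov's inequality gives $\Gamma_b^\pm(u)\ge2u$. For $u\ge2$ and $0<\delta\le1/2$, (iii) gives
\begin{equation}\label{fn}
e^{-\Gamma_b^\pm(u)}\le b\,\PP\big(\pm\xi>e^{(1-\delta)u}\sqrt b\big)+\exp(-e^{\delta u}).
\end{equation}
Throughout, $1/\infty=0$, and $C$ denotes a constant that may change from line to line.

\section{DERIVATION OF THE TAIL LAWS}
We will prove the following two statements.

\medskip\noindent\textbf{Theorem 1.} \emph{Suppose that
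\begin{equation}\label{test}
\int^\infty\frac{dx}{x\,|\log\PP(|\xi|>x)|}<\infty .
\end{equation}
Then, along every sequence (\ref{regime}),
\begin{equation}\label{law1}
-\log P_N\sim KT^2 .
\end{equation}
Given $\mathcal C$, the empirical distribution of $nV_i/\sqrt N$, $1\le i\le N$, converges weakly in probability to the semicircle law
\begin{equation}\label{semi}
\rho(v)=\frac{\sqrt{4K-v^2}}{2\pi K},\qquad |v|\le2\sqrt K .
\end{equation}
Conversely, if
\begin{equation}\label{div}
\sum_{k\ge1}\frac1{|\log\PP(2^k<|\xi|\le2^{k+1})|}=\infty,
\end{equation}
then $-\log P_N=o(T^2)$ along some sequence (\ref{regime}). If $|\xi|$ has an eventually nonincreasing density, exactly one of (\ref{test}) and (\ref{div}) holds.}

\medskip\noindent\textbf{Theorem 2.} \emph{Suppose that $\PP(\pm\xi>x)$ are regularly varying with indices $-\alpha_\pm$, where $\alpha_\pm>2$. If $T/\log n\to0$, then (\ref{law1}) and the semicircle law hold. If $T/\log n\to\infty$, then}
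\begin{equation}\label{law2}
-\log P_N\sim\frac{12}{\alpha_+^{-1}+\alpha_-^{-1}}\;\frac{T^2}{\Lambda},\qquad \Lambda=\log\frac{T}{\log n}.
\end{equation}

We first bound $P_N$ from above, by estimating the cost of one window and summing over the windows. We then construct paths that attain the bounds.

\subsection{Comparison of the two slopes}
\noindent\textbf{Lemma 1.} \emph{There are absolute constants $C,\gamma>0$ and, for each odd $n\ge3$, a kernel $\beta$ with $\sum_i|\beta_i|e^{\gamma|i|/n}\le C/n$, such that $V-Z=\beta*X$ for every finitely supported sequence of steps.}

\medskip\noindent\emph{Proof.} Let $D(\omega)=\sin(n\omega/2)/(n\sin(\omega/2))$. By (\ref{id}),
\[
(1-e^{-i\omega})\hat X=(1-D)\hat\xi,\qquad 1-D=4c_n\sin^2(\omega/2)\,\hat w .
\]
Since $\hat V-\hat Z=(D-\hat w)\hat\xi$, we may take
\[
\hat\beta=D\,(1-e^{-i\omega})+\frac{(D^2-\hat w)(1-e^{-i\omega})}{1-D}.
\]
The first term has two nonzero coefficients, of modulus $1/n$, within distance $n$ of the origin.

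For the second term, consider the strip $|{\rm Re}\,\omega|\le\pi$, $|{\rm Im}\,\omega|\le2\gamma/n$, and put $s=n|\omega|$. If $\gamma$ is small, then $|1-D|\ge\min(1,s^2)/C$ in the strip. For small $s$ this follows from $1-D=c_n\omega^2+O(s^4)$. Elsewhere it follows from the same bound on the real axis and $|D'|\le Cn$. Moreover $|D^2-\hat w|\le C\min(s^2,s^{-2})$. The second term is therefore analytic in the strip and bounded by $C/(n(1+s))$. By Parseval's identity on the two edges, its coefficients satisfy $\sum_i|\beta'_i|^2e^{4\gamma|i|/n}\le C/n^3$. The Cauchy--Schwarz inequality concludes. $\square$

\subsection{Brownian motion above a wall}
\noindent\textbf{Lemma 2.} \emph{Let $B^v_t=B_t-vt$ be Brownian motion with drift $-v$, and fix $\delta>0$. The following hold as $L\to\infty$, uniformly for $v\in\mathbb R$ and $\phi,h\in(0,\infty)$ in compact sets.}

(a) \emph{With the minimum taken over $[0,L]$,}
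\[
\EE\exp\Big(-\phi\int_0^L(B^v_t-\min B^v)\,dt\Big)\le e^{-L(v^2/2+\lambda\phi^{2/3}+o(1))}.
\]

(b) \emph{Uniformly for $x\in[\delta,2\delta]$, with probability at least $e^{-L(v^2/2+\kappa/h^2+o(1))}$ the path $x+B^v$ is positive on $[0,L]$, ends in $(\delta,2\delta)$, and has average below $h+2\delta$.}

\medskip\noindent\emph{Proof.} (a) The random variable equals
\[
\phi L\int_0^\infty e^{-\phi\int_0^L(x+B^v_t)dt}\,\mathbf 1\{x+B^v\ge0\}\,dx .
\]
Let $Q_t$ be the semigroup of the operator in (i). By the Girsanov and Feynman--Kac formulas, the expectation is $\phi Le^{-v^2L/2}\langle e^{vx},Q_Le^{-vx}\rangle$. Fix $t$ with $t\phi\ge|v|+1$. Dropping the killing gives $Q_te^{\pm vx}\le Ce^{-x}$. Hence the scalar product is at most $C\|Q_{L-2t}\|\le Ce^{-L\lambda\phi^{2/3}}$.

(b) The endpoint $x'$ falls in $(\delta,2\delta)$ with probability at least $e^{-v^2L/2}/(C\sqrt L)$. Given $x'$, the path is positive with probability $1-e^{-2xx'/L}\ge1/(CL)$. Given this too, it is a three-dimensional Bessel bridge. Represent it as the norm of a three-dimensional Brownian bridge between points of norms $x$ and $x'$. The triangle inequality then bounds it by $2\delta$ plus a Brownian excursion of length $L$. The average of that excursion has the law of $\sqrt LA_{\rm ex}$, and (ii) applies. $\square$

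\subsection{The cost of one window}
Let $S\to\infty$ with $S\le T$, and put $\ell=n/S$, so that $\ell\to\infty$. The number $S$ will be the order of the cost of a window. Let $\eta\to0$ be any positive sequence.

For $u\in\mathbb R$ and $\Delta>0$, let $\mathcal A(u,\Delta)$ be the event that there exist $x_0,\dots,x_n\ge0$ with
\begin{subequations}
\begin{equation}\label{A1}
\sum_{i=1}^n\Big|\xi_i-(x_i-x_{i-1})-\frac{\sinh u}{\sqrt\ell}\Big|\le\eta\,\frac{n\cosh u}{\sqrt\ell},
\end{equation}
\begin{equation}\label{A2}
\sum_{i=1}^{n-1}x_i\le(1+\eta)\,\frac{n^2\Delta\cosh u}{24\sqrt\ell}.
\end{equation}
\end{subequations}
In words, the walk lies above a wall of slope close to $\ell^{-1/2}\sinh u$, and the area between them is bounded. The event depends only on $\xi_1,\dots,\xi_n$.

Let $E(v)$ be a smooth positive function, equal to a constant $E_\infty$ outside a compact set. For $0<\epsilon<1/100$ put
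\[
\phi(v)=\Big(\frac{E(v)-v^2/2}{\lambda}\Big)_+^{3/2}+\frac{\epsilon}{1+v^2},\qquad b=\lfloor9\ell/\epsilon^2\rfloor .
\]

\noindent\textbf{Lemma 3.} \emph{Fix $u_0$ sufficiently large in terms of $E$ and $\epsilon$. Then eventually, for all $u$ and $\Delta$,
\begin{equation}\label{window}
-\log\PP(\mathcal A(u,\Delta))\ge\big(E(\sinh u)-2\epsilon\big)S-(1+8\epsilon)S^2\Delta\,\Psi(u),
\end{equation}
where}
\[
\Psi(u)=\begin{cases}\dfrac1{24}\,\phi(\sinh u)\cosh u,&|u|\le u_0,\\[3mm]
\dfrac{E_\infty^2}{48}\Big(\dfrac1{\Gamma_b^\pm(|u|)}+\dfrac1{\epsilon S}\Big),&\pm u>u_0 .\end{cases}
\]

\noindent\emph{Proof for $|u|\le u_0$.} Put $v=\sinh u$ and $g_i=y(i)-iv/\sqrt\ell$. By Lemma 2(a), choose $L$ so that the expectation there, with $\phi=\phi(v)$, is at most $e^{-L(E(v)-\epsilon)}$ for all these $v$.

Cut $[1,n-1]$ into $(1+o(1))S/L$ blocks of $\lfloor L\ell\rfloor$ steps, discarding the remainder. To each block attach $A=\ell^{-3/2}\sum(g_i-\min g)$, with the sum and the minimum taken over the block. These variables are independent. By Donsker's theorem, $\EE e^{-\phi A}$ tends to the expectation in Lemma 2(a), uniformly in $v$.

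On $\mathcal A$ we have $g_i-\min g\le x_i+d$, where $d$ is the block's share of the sum in (\ref{A1}). Therefore
\[
\sum_{\rm blocks}A\le(1+\eta)\frac{S^2\Delta\cosh u}{24}+o(S).
\]
The exponential Chebyshev inequality gives (\ref{window}).

\medskip\noindent\emph{Proof for $|u|>u_0$.} By time reversal, which changes the sign of the steps, it suffices to treat $u>u_0$. Put $z=\ell^{-1/2}\sinh u$. Cut $[1,n-1]$ into $J\sim\epsilon^2S/9$ blocks of $b$ steps. Call a block with right end $t$ \emph{wild} if $y(t)-y(i)>e^u\sqrt b$ for some $i\in[t-b,t]$. The blocks are wild independently, with probability $e^{-\Gamma_b^+(u)}$.

Note that $e^u\sqrt b\le\epsilon zb$. Consider a maximal run of non-wild blocks, of total length $\tau$ and with right end $t$. Let $d$ be its share of the sum in (\ref{A1}). Since $x_t\ge0$,
\[
x_i\ge z(t-i)-\epsilon z\tau-d\qquad(t-\tau\le i<t).
\]
The run thus contributes at least $\frac z2\big((1-\epsilon)\tau-d/z\big)_+^2$ to $\sum x_i$.

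Suppose that there are $k\le\epsilon J$ wild blocks. Then there are at most $k+1$ runs, and $\sum d/z=o(n)$ by (\ref{A1}). The Cauchy--Schwarz inequality gives
\[
\sum x_i\ge\frac{z(1-3\epsilon)^2n^2}{2(k+1)} .
\]
Comparing with (\ref{A2}), and using $\tanh u_0>1-\epsilon$, we see that on $\mathcal A$ the number of wild blocks is at least
\[
k_*=\min\Big(\epsilon J,\ \frac{12(1-7\epsilon)}{\Delta}-1\Big).
\]
Hence $\PP(\mathcal A)\le2^Je^{-\Gamma k_*}$, where $\Gamma=\min(\Gamma_b^+(u),\epsilon S)$. Both $2^J$ and $e^\Gamma$ are at most $e^{\epsilon S}$. Since eventually $\Gamma\ge2u_0$, we have $\Gamma\epsilon J\ge E_\infty S$ if $u_0$ is large. Finally, by the arithmetic--geometric mean inequality,
\[
\frac{12(1-7\epsilon)\Gamma}{\Delta}\ge E_\infty S-\frac{E_\infty^2S^2\Delta}{48(1-7\epsilon)\Gamma}.
\]
This gives (\ref{window}). $\square$

\subsection{Summing over the windows}
Assume that $S$ and a further sequence $U\ge1$ satisfy
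\begin{equation}\label{SU}
\log T=o(S),\qquad U=o(T),\qquad \Gamma_{3n}^\pm(U)/S\to\infty .
\end{equation}
Define
\[
\bar E=\frac1N\sum_{i=1}^NE(\sqrt\ell\,V_i),\qquad
\Phi(E)=\frac1{24}\int\Big(\frac{E(v)-v^2/2}{\lambda}\Big)_+^{3/2}dv,\qquad
I=\sum_\pm\int_{u_0}^T\frac{du}{\Gamma_b^\pm(u)} .
\]
We claim that for each fixed $q$, eventually
\begin{equation}\label{master}
-\log\PP(\mathcal C,\ \bar E\ge q)\ge(q-C\epsilon)ST-(1+8\epsilon)S^2\Big[\Phi(E)+\frac{E_\infty^2}{48}\,I\Big],
\end{equation}
where $C$ depends only on $E$.

Let $W_j=\{jn+1,\dots,(j+1)n\}$, and write $v_j=\sqrt\ell\,Z_{jn+1}=\sinh u_j$. (The symbol $u_j$ is used only for $j\ge1$; $u_0$ remains the threshold of Lemma 3.) On $\mathcal C$ the $v_j$ decrease, and (\ref{id}) gives
\begin{equation}\label{area}
\sum_{i\in W_j}X_i=c_n(v_j-v_{j+1})/\sqrt\ell .
\end{equation}

\emph{The two ends.} Call $j$ quiet if the oscillation of $y$ on $[(j-1)n,(j+2)n]$ is at most $\Omega=4e^U\sqrt n$. By (\ref{SU}), this fails with probability $e^{-MS}$ for some $M\to\infty$. Indices three apart are independent. So, outside an event of probability at most $e^{-M'ST}$ with $M'\to\infty$, there are quiet indices $j_0\in[1,\epsilon T]$ and $j_1\in[(1-\epsilon)T,T]$. We work on $\mathcal C$ and outside that event.

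Summation by parts gives $|Z_{jn+1}|\le6\Omega/n$ for quiet $j$. By monotonicity, $|u_j|\le U+1$ for all $j_0\le j\le j_1$.

\emph{Regular windows.} Put $\eta'=\sqrt{U/T}$, which tends to $0$. Call $j\in[2\epsilon T,(1-2\epsilon)T]$ regular if
\[
|u_{j'}-u_j|\le\eta'|j'-j|\qquad\text{for all } j'\in[j_0,j_1].
\]
The total variation of $(u_j)$ on $[j_0,j_1]$ is at most $2U+2$. By the Hardy--Littlewood maximal inequality, at most $CU/\eta'=o(T)$ indices of $[2\epsilon T,(1-2\epsilon)T]$ are not regular. For regular $j$,
\begin{equation}\label{slow}
|v_{j'}-v_j|\le(e^{\eta'|j'-j|}-1)\cosh u_j .
\end{equation}

Apply Lemma 1 to the path whose steps outside $W_{j_0}\cup\dots\cup W_{j_1}$ are set to zero. This leaves $X,V,Z$ unchanged on $W_j$ for $j_0<j<j_1$. The new $X$ is at most $\Omega$ in modulus on the two adjacent windows at each end, and it vanishes further out. With (\ref{area}), (\ref{slow}) and the monotonicity of $Z$, we obtain, uniformly in regular $j$,
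\begin{align}
\frac1n\sum_{i\in W_j}|\sqrt\ell\,V_i-v_j|&\le C\sum_{j_0<j'<j_1}e^{-\gamma|j-j'|}(v_{j'}-v_{j'+1})+Ce^{U-\gamma\epsilon T}\nonumber\\
&=o(1)\cosh u_j .\label{close}
\end{align}

\emph{The union bound.} Round $u_j$ down to a multiple $\hat u_j$ of $T^{-2}$, and set $\Delta_j=\hat u_j-\hat u_{j+1}+T^{-2}$. Take $x_i=X_{jn+i}$. By (\ref{id}), (\ref{area}) and (\ref{close}), the steps in each regular window satisfy $\mathcal A(\hat u_j,\Delta_j)$, for a suitable deterministic $\eta\to0$.

Since $|E(v')-E(v)|\le C|v'-v|/\sqrt{1+v^2}$, Eq.~(\ref{close}) also shows that $\bar E\ge q$ implies
\[
\sum_{j\ \rm regular}E(\sinh\hat u_j)\ge(q-C\epsilon)T .
\]
For regular $j$, the intervals $[\hat u_{j+1},\hat u_j]$ do not overlap and have length $o(1)$. The supremum and the total variation of $\Psi$ stay bounded. Hence
\[
\sum_{j\ \rm regular}\Delta_j\Psi(\hat u_j)\le\int_{-U-2}^{U+2}\Psi\,du+o(1)\le\Phi(E)+\frac{E_\infty^2}{48}I+\epsilon+\frac{CU}{\epsilon S}.
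\]
There are $e^{O(T\log T)}=e^{o(ST)}$ choices of $j_0$, $j_1$, the rounded values and the set of regular indices. For each choice, the events $\mathcal A(\hat u_j,\Delta_j)$ involve disjoint sets of steps. Multiplying the bounds (\ref{window}), and using $SU=o(ST)$, proves (\ref{master}).

\subsection{Upper bounds and the semicircle}
For a constant $E$, and for a smooth compactly supported $F$, direct integration gives
\begin{equation}\label{Phi}
\Phi(E)=\frac{E^2}{4K},\qquad \Phi(2K+tF)=K+t\int F\rho+o(t).
\end{equation}
We now choose $S$ and $U$ and estimate $I$ in three cases.

\begin{itemize}
\item \emph{Condition (\ref{test}).} Put $G(x)=-\log\PP(|\xi|>x)$. The function $1/G(e^u)$ is monotone and integrable at infinity, so $G(e^u)/u\to\infty$. Take $\delta=1/2$ in (\ref{fn}) and $r=e^{u/2}\sqrt b$. For large $u$, the first term is at most $r^2e^{-G(r)}\le e^{-G(e^{u/2})/2}$. Thus, for every block length $b$,
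\[
1/\Gamma_b^\pm(u)\le C/G(e^{u/2})+Ce^{-u/2}.
\]
The right side is integrable and is $o(1/u)$. So (\ref{SU}) holds with $S=T$ and $U/T\to0$ slowly enough, and $I\le\epsilon$ for large $u_0$.

\item \emph{Power laws, $T\ll\log n$.} For small $\delta$, the first term of (\ref{fn}) is at most $Cb^{-c}e^{-(1-\delta)^2\alpha_\pm u}$, with $c>0$ because $\alpha_\pm>2$. Therefore
\begin{equation}\label{Ipow}
I\le C_\delta\, e^{-\delta u_0}+\frac{\alpha_+^{-1}+\alpha_-^{-1}}{(1-\delta)^2}\log\Big(1+\frac{CT}{\log b}\Big).
\end{equation}
Here (\ref{SU}) holds with $S=T$ and $U=\sqrt T$. For large $u_0$, we again have $I\le\epsilon$ eventually.

\item \emph{Power laws, $T\gg\log n$.} Take $S=T/\Lambda$ and $U=T/\sqrt\Lambda$. Then (\ref{SU}) follows from $\Gamma^\pm_{3n}(U)\ge2U$. The logarithm in (\ref{Ipow}) is at most $(1+o(1))\Lambda$, since $\log b\ge\frac12\log n$ if $T\le\sqrt n$, and $\Lambda\sim\log T$ otherwise.
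\end{itemize}

In the first two cases, use (\ref{master}) with $E=q=2K$ and let $\epsilon\to0$. This gives $-\log P_N\ge(K-o(1))T^2$.

In the third case, use $E=q=24/(\alpha_+^{-1}+\alpha_-^{-1})$. The term $S^2\Phi(E)$ is $o(ST)$. Letting $\epsilon,\delta\to0$ shows that $-\log P_N$ is asymptotically at least the right side of (\ref{law2}).

For the semicircle law, return to the first two cases, where $\sqrt\ell=n/\sqrt N$. Fix $\sigma>0$ and take $E=2K+tF$ and $q=2K+t(\int F\rho+\sigma)$, with $t>0$ small. By (\ref{Phi}), $q-\Phi(E)>K$. By (\ref{master}), there is then $K'>K$ such that eventually
\[
\PP\Big(\mathcal C,\ \frac1N\sum_iF(\sqrt\ell\,V_i)\ge\int F\rho+\sigma\Big)\le e^{-K'T^2}.
\]
The same holds for $-F$. Dividing by the lower bound on $P_N$, proved next, gives (\ref{semi}).

\subsection{Lower bound: the smooth arch}
All the constructions use a deterministic wall $f$, with slopes $z_i=f(i)-f(i-1)$, and the gap $Y=y-f+{\rm const}$. Wherever $Y\ge0$, Eq.~(\ref{id}) applied to $f$ gives
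\begin{equation}\label{wall}
X_i\ge c_n\sum_kw_k(z_{i+k}-z_{i+k+1})-\tilde Y_n(i).
\end{equation}

Here only finite variance is needed. Let $\ell=n/T$, and let $v_*:[0,1]\to[-2\sqrt K,2\sqrt K]$ be the decreasing quantile function of $\rho$. For small $\delta$, put $v(x)=v_*(\delta+(1-2\delta)x)$ and $h=-v'/24$. Both are smooth near $[0,1]$. Take $z_i=v(i/N)/\sqrt\ell$. The first term in (\ref{wall}) is then $\sqrt\ell\,(h(i/N)+o(1))$.

Start from $Y(-m)=\delta\sqrt\ell$, and cover $(-m,N+m]$ by $(1+o(1))T^2/L$ blocks of $\lfloor L\ell\rfloor$ steps. In the block starting at $i$, require that $Y/\sqrt\ell$ stays positive, ends in $(\delta,2\delta)$, and has average below $h(i/N)-\delta$. The blocks have length $o(n)$, so by (\ref{wall}) these requirements imply $\mathcal C$.

The requirements are open conditions on the rescaled path. Donsker's theorem therefore transfers the bound of Lemma 2(b) to each block. By compactness, it does so uniformly in the starting point and in the position of the block. We apply the Markov property, and let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. Since $-v_*'=1/\rho(v_*)$, the result is
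\[
\limsup\frac{-\log P_N}{T^2}\le\frac12\int v^2\rho+576\kappa\int\rho^3=\frac K2+\frac{432\kappa}{\pi^2K}=K .
\]
This completes the proof of (\ref{law1}) and (\ref{semi}) in both theorems.

\subsection{Lower bound: the staircase}
Choose a cutoff $t\ge2$, a ratio $r>1$, and slopes and jump sizes with $2t\le z_i\le a_i/2$. Starting from $Y=0$, impose the rule
\begin{equation}\label{rule}
\xi_i\in(a_i,ra_i]\ \text{ if }Y(i-1)<2z_i,\qquad |\xi_i|\le t\ \text{ otherwise}.
\end{equation}
Steps of the first kind are called jumps. The rule keeps $Y\ge0$. By successive conditioning, it is obeyed for $N'$ steps with probability at least
\begin{equation}\label{rulecost}
(1-t^{-2})^{N'}\ \inf\prod_{{\rm jumps}\ i}\PP(a_i<\xi\le ra_i),
\end{equation}
where the infimum is over the paths that obey it.

\medskip\noindent\emph{Proof of (\ref{law2}).} Split $T=T_++T_-$ into integers with $\alpha_+T_+\sim\alpha_-T_-$. For $-nT_+-m<i\le m$, take $t=n$, $r=1+\delta$ and
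\[
\mu=\frac{(1-\delta)\Lambda}{T_+},\quad g_i=3e^{-\mu i/n}\log n,\quad z_i=e^{g_i},\quad \tau_i=\frac{(1-2\delta)n\mu g_i}{12},\quad a_i=z_i\tau_i .
\]
Uniformly in $i$, we have $\mu g_i\le C\Lambda e^{-\delta\Lambda}\to0$. Hence $g_i$, $z_i$ and $\tau_i$ change by a factor $1+o(1)$ over a window. Also $t=o(z_i)$, $\tau_i\to\infty$ and $\tau_i=o(n)$.

Under (\ref{rule}), $Y$ is therefore a sawtooth. Each tooth has height between $(1-o(1))a_i$ and $(1+\delta+o(1))a_i$, and descends to $o(a_i)$ at rate $(1+o(1))z_i$. It follows that $\tilde Y_n(i)\le(1+\delta+o(1))a_i/2$. The first term of (\ref{wall}) is asymptotic to
\[
\frac{n\mu g_iz_i}{24}=\frac{a_i}{2(1-2\delta)} .
\]
So $X_i\ge\delta a_i/3\ge n^2$ for $-nT_+\le i\le0$.

We impose the rule only up to time $0$, and let $X^+$ be the residual of the stopped path $y(\min(i,0))$. That path lies below any continuation that obeys (\ref{rule}) with nonnegative steps. Thus $X_i^+\ge n^2$ for $-nT_+\le i\le0$. Since all the steps are at least $-n$, we also have $X_i^+>-n^2$ for $i>0$.

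The mirror construction uses negative jumps among the independent steps $\xi_1,\xi_2,\dots$. It gives the corresponding bounds for the residual $X^-$ of $y(\max(i,0))$. Therefore $X=X^++X^->0$ on $[-nT_+,nT_-]$.

By regular variation, a jump at $i\le0$ contributes at most $(\alpha_++o(1))(g_i+\log n)$ to minus the logarithm of (\ref{rulecost}). Jumps are at least $(1-o(1))\tau_i$ apart. The left half thus costs at most
\[
(\alpha_++o(1))\sum_{i\le0}\frac{g_i+\log n}{\tau_i}+O(T)=\frac{12\alpha_++o(1)}{(1-\delta)(1-2\delta)}\,\frac{T_+^2}{\Lambda},
\]
where we used $\sum_{i\le0}(\log n)/g_i=O(N/\Lambda)$. Adding the right half and letting $\delta\to0$ completes the proof of Theorem 2. $\square$

\medskip\noindent\emph{Proof of the converse in Theorem 1.} Put $G_k=-\log\PP(2^k<\xi\le2^{k+1})$. By (\ref{div}) and time reversal, we may assume $\sum1/G_k=\infty$. Fix a large odd integer $\ell$, and a finite set of indices $k$ with $G_k<\infty$, $2^k\ge\ell^2$ and $\Sigma=\sum1/G_k\ge\ell$. Let $n=\ell T$, with $T\to\infty$ through odd values.

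Divide $(-m,N+m]$ into stretches of lengths $N_k\sim N/(G_k\Sigma)$, in decreasing order of $k$. Put $a_i=2^k$ on stretch $k$, and continue $a_i$ as a constant to the left. Take $t=\ell$, $r=2$ and
\[
z_i=2\ell+\frac{100}{n^2}\sum_{j=i-2n}^{N+m}a_j .
\]
Eventually $z_i\le3\ell+101a_i/\ell\le a_i/2$, and the first term of (\ref{wall}) is at least $4a_{i-n}$.

After a jump at $j$ we have $Y\le3a_j$. Then $Y$ falls by at least $\ell$ per step, so the next jump comes within a number of steps that is bounded as $T\to\infty$. Hence $\tilde Y_n(i)\le3a_{i-n}$, and the rule implies $\mathcal C$.

Balancing the rises and falls of $Y$ shows that stretch $k$ contains at most $2^{1-k}\sum z_i+O(1)$ jumps, with the sum taken over the stretch. By (\ref{rulecost}),
\begin{align*}
-\log P_N&\le\frac{CN}{\ell^2}+C\sum_kG_kN_k2^{-k}\Big(\ell+\frac1{n^2}\sum_{k'\le k}2^{k'}N_{k'}\Big)+O(1)\\
&\le CT^2\Big(\frac1\ell+\frac1\Sigma\Big)+O(1),
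\end{align*}
with $C$ absolute. Letting $\ell\to\infty$ slowly gives the required sequence.

Finally, suppose that $|\xi|$ has an eventually nonincreasing density, and put $p_k=\PP(2^k<|\xi|\le2^{k+1})$. For $k$ large and $j\ge k$,
\[
p_j\le\min(2^{j-k}p_k,4^{-j})\le2^{-j/2}\sqrt{p_k}.
\]
So $p_k\le\PP(|\xi|>2^k)\le\sqrt{p_k}$ eventually, and (\ref{div}) is the negation of (\ref{test}). $\square$

\section{RESULTS AND DISCUSSION}
Table~\ref{tab} lists the outcome for several step distributions. All of them have the same DMA variance, $\EE X_i^2=(n^2-1)/(12n)$, in agreement with the value $C_{1/2}=1/12$ that Ref.~\cite{AC} gives for $\theta=1/2$. The long clusters thus detect a feature of the steps that the variance does not.

\begin{table}
\caption{\label{tab}Behaviour of $-\log P_N$ for $1\ll T\ll n$.}
\begin{ruledtabular}
\begin{tabular}{ll}
Steps & $-\log P_N$\\ \hline
bounded, Gaussian, stretched exponential, lognormal & $KT^2$\\
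$\PP(|\xi|>x)=x^{-(\log\log x)^p}$ for large $x$, $p>1$ & $KT^2$\\
the same, $0<p\le1$ (all moments finite) & $o(T^2)$ along some sequence\\
Student with $\alpha>2$ degrees of freedom, $T\ll\log n$ & $KT^2$\\
the same, $T\gg\log n$ & $6\alpha T^2/\log(T/\log n)$\\
\end{tabular}
\end{ruledtabular}
\end{table}

The same laws govern cluster counts. The number $\nu_N=P_N-P_{N+1}$ is the mean number, per step, of positive clusters of length at least $N$. It is nonincreasing in $N$, so for $\delta N$ an integer
\[
\frac{P_N-P_{(1+\delta)N}}{\delta T}\le n\nu_N\le P_{N-n}.
\]
Hence $\log(n\nu_N)\sim\log P_N$ in the cases covered by (\ref{law1}) and (\ref{law2}).

It is useful to compare (\ref{law1}) with the theory of stationary Gaussian processes. For Brownian motion and a centred window of unit length, the spectral density of the residual is proportional to $\omega^{-2}(1-2\omega^{-1}\sin(\omega/2))^2$. It vanishes like $\omega^2$ at the origin. Corollary 5 of Ref.~\cite{FFN} then bounds the persistence probability by $\exp(-cT^{3/2}\log T)$, and this is the closest earlier result that we know. The sharp asymptotics of Refs.~\cite{FFM,FFMu} require a positive or singular spectral density at the origin. For non-Gaussian steps, persistence of moving averages has been studied at fixed window \cite{MD,AMZ}. In particular, for $n=3$ Eq.~(\ref{id}) gives the value $P_N=1/(N+1)!$, found in Ref.~\cite{MD}, for every continuous step distribution.

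The Airy cost of holding a path near a wall is well known from the work of Ferrari and Spohn \cite{FS} and of Ioffe, Shlosman and Velenik \cite{ISV}. Ott and Velenik \cite{OV} treat a walk above a prescribed concave floor. The use of Donsker's theorem on blocks goes back to Mogul'skii \cite{Mog}. In the present problem the floor is produced by the walk itself, and its slope is not bounded in advance. With light tails the walk selects the arch (\ref{semi}). With power-law tails the optimal rate is attained by a floor whose slope grows doubly exponentially towards the ends of the cluster.

\section{Conclusions}
We have derived the logarithmic asymptotics of the probability that a random walk stays above its centred moving average for $N$ steps, with $n\ll N\ll n^2$. Under the integral test (\ref{test}) the cutoff is Gaussian in $N/n$, with a universal constant and a semicircular distribution of slopes. For power-law steps this cutoff gives way to (\ref{law2}) once $N\gg n\log n$. The crossover $N\asymp n\log n$, the range $N\gtrsim n^2$ and steps of infinite variance are not covered here.

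\end{document}
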